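# Simplicial-Map Neural Networks Learn the Topology of the Decision Boundary: A Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** A classifier can be accurate and still have the wrong shape, with spurious islands and tunnels along its decision boundary. We determine when this happens for the simplicial-map neural network built on the Delaunay complex of $n$ random, correctly labelled points in $\mathbb{R}^d$, $d\ge3$. With two classes, every decision boundary of class $C^{1,\alpha}$ is recovered up to ambient isotopy, with probability tending to one, if and only if $\alpha>\frac{d-1}{d+2}$. We also find the worst-case probability of failure up to logarithmic factors; for smooth boundaries it is $n^{-3/d}$. The same holds for the nearest-neighbor rule. With soft labels, the network recovers any number of classes together with all their junctions. For all the regular level sets of a function at once, the threshold is $\frac{d}{d+1}$. The proofs allow arbitrarily flat simplices: they show that only one kind of Delaunay flip can alter the topology, and that this kind is rare.

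**Keywords:** algebraic topology; neural network; decision boundary; Delaunay triangulation; nearest-neighbor rule

## 1. Introduction

Adversarial examples [1] show that the accuracy of a classifier says little about the shape of its decision boundary. A tiny island of one class inside another, or a thin tunnel through it, is invisible to a test set, yet a small perturbation can reach it. It is therefore natural to ask whether a learned decision boundary has the same topology as the true one.

Paluzo-Hidalgo, Gonzalez-Diaz, Gutiérrez-Naranjo and Heras [2] introduced a model well suited to this question. Their *simplicial-map neural network* extends the labels of a dataset linearly over its Delaunay complex. They proved that it fits the data and that thickening its decision boundary makes it robust to small attacks. Their analysis concerns a fixed dataset, so it leaves open whether the boundary being protected is the right one.

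In this paper, we answer that question for random samples with noiseless labels. Suppose that the true classes are given by scores of class $C^{1,\alpha}$, and put
$$\gamma=\frac{(d+2)\alpha-(d-1)}{d}.$$
If $\gamma>0$, then a single ambient isotopy carries all the learned regions onto the true ones, except with probability $n^{-\gamma+o(1)}$. One-hot labels suffice exactly when no three classes meet, and soft labels, as in [3], always suffice. The exponent $\gamma$ is optimal. If $\gamma<0$, the learned version of a topological ball can have of order $n^{|\gamma|}$ or more handles. The same method shows that, with high probability, the Delaunay interpolant of a $C^2$ function has no topological noise at all over an interval of regular values.

The difficulty is that random Delaunay complexes contain very flat simplices, called slivers, on which linear interpolation need not approximate gradients. We proceed as follows. If the true boundary is flat, inserting a sample point does not change the learned regions. A curved boundary can be flattened locally by moving the sample slightly, and this motion changes the complex by flips. We identify the flips that can affect the topology and show that they almost never occur. The sample can then be exchanged, one point at a time, for an auxiliary sample without slivers.

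The closest earlier result is that of Boissonnat and Wintraecken [4], who proved, in the tradition of Whitney [5], that piecewise-linear level sets are isotopic to smooth ones when the triangulation is fine and *thick*. In digital geometry, density of the sample is enough for smooth planar shapes [6], while the known results in $\mathbb{R}^3$ use special grids or special reconstructions [7,8]. Ramamurthy, Varshney and Mody [9] studied the recovery of the homology of a decision boundary through an auxiliary complex with tuned scale parameters. For recent work on points sampled on or near a hypersurface, see [10,11]. The nearest-neighbor region of a random sample is known as the Voronoi approximation, and its volume, surface area and face numbers have been studied in detail [12,13]. Belkin, Hsu and Mitra [14] bounded the risk of simplicial interpolation and showed that interpolating noisy labels produces adversarial examples everywhere. We know of no earlier isotopy guarantee for either rule on random samples when $d\ge3$.

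Section 2 collects the notions that we need, and Section 3 describes the networks and the sampling model. The recovery theorems are proved in Section 4 and their sharpness in Section 5. Section 6 lists some remaining questions.

## 2. Background

Throughout, $d\ge3$ is fixed, $[\![a,b]\!]$ is the set of integers from $a$ to $b$, and $B(x,r)$ is an open Euclidean ball.

**Definition 1.** *A finite set $W\subset\mathbb{R}^d$ is in general position if no $d+1$ of its points lie on a hyperplane and no $d+2$ lie on a sphere. A Delaunay cell of $W$ is the convex hull of $W\cap\partial B$, where $B$ is an open ball that misses $W$. If no $d+2$ points are cospherical, these cells form a triangulation $\mathscr{D}(W)$ of $\operatorname{conv}(W)$.*

We use the following standard facts [15,18].

- **(D1)** A triangulation with vertex set $W$ is $\mathscr{D}(W)$ if, for any two adjacent $d$-simplices, the remaining vertex of one lies outside the circumsphere of the other. This condition is symmetric in the two simplices.
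- **(D2)** If $p$ is interior to $\operatorname{conv}(W)$, then $\mathscr{D}(W)$ and $\mathscr{D}(W\cup\{p\})$ differ only inside the closed star of $p$, which is a union of simplices of either complex.
- **(D3)** Let $x_0,\dots,x_{d+1}$ be cospherical, with any $d+1$ of them affinely independent. They have an affine dependence $\sum\mu_i=0$, $\sum\mu_ix_i=0$, with all $\mu_i\neq0$. Their convex hull has two triangulations $T_+$ and $T_-$ on these vertices. The $d$-simplices of $T_\pm$ are obtained by omitting one $x_i$ with $\pm\mu_i>0$. Exchanging $T_+$ and $T_-$ is called a *flip*.

Let us fix a $d$-dimensional convex polytope $\mathcal P$ whose vertex set $V_{\mathcal P}$ is in general position.

**Definition 2.** *A score function is a continuous map $g:\mathcal P\to\mathbb{R}^k$. Its class regions are $C_j(g)=\{x:g_j(x)=\max_i g_i(x)\}$, and $j$ is a top class at the points of $C_j(g)$. Its decision boundary $\Gamma(g)$ is the set of points with at least two top classes. We write $g\simeq g'$ if some homeomorphism of $\mathcal P$, equal to the identity on $\partial\mathcal P$, maps $C_j(g)$ onto $C_j(g')$ for every $j$.*

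By Alexander's trick, such a homeomorphism is the end of an ambient isotopy. Thus, $\simeq$ preserves the homeomorphism types of the regions and of their intersections, as well as any knotting or linking.

For a set of classes $J=\{j_0<\dots<j_q\}$, put $G_J=(g_{j_1}-g_{j_0},\dots,g_{j_q}-g_{j_0})$.

**Definition 3.** *Let $0<\alpha\le1$. A score function $g$ is $\alpha$-regular if its derivative is $\alpha$-Hölder, $\Gamma(g)\subset\operatorname{int}\mathcal P$, and $DG_J(x)$ is surjective whenever $x\in\Gamma(g)$ and $J$ is the set of top classes at $x$.*

For two classes, this says that the decision boundary is a closed $C^{1,\alpha}$ hypersurface, given as a regular level set. Finally, we quote two classical theorems.

**Theorem 1** (Stiemke [19]). *Given vectors $v_i\in\mathbb{R}^q$, either $\sum a_iv_i=0$ for some numbers $a_i>0$, or there is a unit vector $\theta$ with $\langle\theta,v_i\rangle\ge0$ for all $i$.*

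**Theorem 2** (Disc Theorem, [20], Chapter 3). *Let $Q\subset\operatorname{int}\mathcal P$ be a $d$-dimensional convex polytope. Every orientation-preserving piecewise-linear embedding $Q\to\operatorname{int}\mathcal P$ extends to a homeomorphism of $\mathcal P$ that is the identity on $\partial\mathcal P$.*

## 3. Simplicial-Map Neural Networks on Random Samples

From now on, $g$ is $\alpha$-regular and $\Gamma=\Gamma(g)$. The dataset $X$ consists of $V_{\mathcal P}$ together with $n$ independent points, drawn from a density on $\mathcal P$ that lies between two positive constants. Almost surely, $X$ is in general position and misses $\Gamma$. The *label* of a point of $X$ is its top class.

**Definition 4.** *For a finite set $W$ in general position with $V_{\mathcal P}\subseteq W\subset\mathcal P$, let $g_W$ be the function that is affine on each simplex of $\mathscr{D}(W)$ and agrees with $g$ on $W$. We consider three classifiers.*

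- *The soft-label network is $g_X$.*
- *The one-hot network $\mathcal N_n$ is affine on each simplex of $\mathscr{D}(X)$ and sends each vertex to the one-hot vector of its label.*
- *The nearest-neighbor rule $\mathcal V_n$ has as its $j$-th region the part of $\mathcal P$ covered by the Voronoi cells of the points labelled $j$.*

The function $\mathcal N_n$ is computed by the two-hidden-layer network of [2], with the class of $\partial\mathcal P$ playing the role of their *unknown* label. Replacing the one-hot weights by scores gives $g_X$. The relation $\simeq$ involves only regions, so it applies to $\mathcal V_n$ too.

The letters $C$ and $c$ denote positive constants that do not depend on $n$ and may change from line to line. We always take $n$ large. Put
$$\varepsilon=(A\log n/n)^{1/d},\qquad \delta=\varepsilon^\alpha .$$
By *the cubes* we mean the cubes of a grid of side $\varepsilon/(4\sqrt d)$ that are contained in $\mathcal P$. A finite set consisting of $V_{\mathcal P}$ and interior points of $\mathcal P$ is *dense* if it meets every cube. By a union bound, we can fix $A$ so that $X$ is dense with probability at least $1-n^{-2}$.

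**Lemma 1.** *Let $W$ be obtained from a dense set by moving each point less than $\varepsilon/2$. A Delaunay cell of $W$ that contains a point $x\in\mathcal P$ with $\operatorname{dist}(x,\partial\mathcal P)>2\varepsilon$ has diameter less than $2\varepsilon$.*

**Proof.** Every open ball of radius $\varepsilon$ in $\mathcal P$ meets $W$. If the empty ball of the cell had radius at least $\varepsilon$, it would contain a ball of radius $\varepsilon$ with $x$ in its closure, and that ball would lie in $\mathcal P$. □

**Remark 1.** *A simplex that misses $\Gamma$ lies in a single class, and both networks predict only that class on it. Hence, on a dense dataset, they are correct at all points at distance at least $2\varepsilon$ from $\Gamma$.*

Next, we localize the problem. Fix a maximal $\varepsilon$-separated subset of $\Gamma$, whose elements we call *sites*. Let $\Lambda$ be a Lipschitz constant of all the $g_j$. For a site $z$, put
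$$B_z=B(z,10\varepsilon),\quad J_z=\{j:g_j(z)\ge\max_ig_i(z)-30\Lambda\varepsilon\},\quad G_z=G_{J_z},\quad q_z=|J_z|-1 .$$

**Lemma 2.** *The sites have the following properties.*

1. *On $B_z$, each class outside $J_z$ scores less than each top class of $z$, and $|G_z|\le C\varepsilon$. Moreover, $DG_z(z)$ has a right inverse $L_z$ of norm at most $C$. In particular, $1\le q_z\le d$.*
2. *At most $C\varepsilon^{q-d}$ sites have $q_z=q$. If no three classes meet, then $q_z=1$ for all sites.*

**Proof.** The first two assertions follow from the Lipschitz bound. For a set $J$ of $q+1\ge2$ classes, let $\Gamma_J=\bigcap_{j\in J}C_j(g)$. By regularity, $G_J$ is a submersion on some compact neighborhood $N_J$ of $\Gamma_J$, taken empty if $\Gamma_J$ is empty. By compactness, for small $\varepsilon$, every site with $J_z=J$ has $B_z\subset N_J$. This gives $L_z$ and the last assertion. The disjoint balls $B(z,\varepsilon/2)$ with $J_z=J$ lie in $\{x\in N_J:|G_J(x)|\le C\varepsilon\}$, whose volume is at most $C\varepsilon^q$. This gives the count. □

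The following result reduces our three classifiers to one.

**Proposition 1.** *If $X$ is dense, then $\mathcal N_n\simeq\mathcal V_n$. If, in addition, no three classes meet, then $g_X\simeq\mathcal N_n$.*

**Proof.** Let $(\lambda_w)_{w\in X}$ be the barycentric coordinates in $\mathscr{D}(X)$, and let $\lambda^j$ be the vector of those with label $j$. Multiply each nonzero $\lambda^j$ by $\|\lambda^j\|_1/\|\lambda^j\|_\infty$ and renormalize. This is a homeomorphism of $\mathcal P$. It is the identity on simplices with a single label, hence on $\partial\mathcal P$. It sends $C_j(\mathcal N_n)$ onto the union of the dual blocks $\{\lambda_w=\max_v\lambda_v\}$ of the vertices $w$ labelled $j$.

Fix a convex polytope $Q$ with $\Gamma\subset\operatorname{int}Q$ and $Q\subset\operatorname{int}\mathcal P$. Send the barycenter of each Delaunay simplex near $Q$ to the barycenter of its dual Voronoi face, and extend linearly over the barycentric subdivision. This gives an embedding $h:Q\to\operatorname{int}\mathcal P$ that matches dual blocks with Voronoi cells. The empty balls involved have radius less than $\varepsilon$, so $h$ moves points by at most $C\varepsilon$. Hence, it preserves orientation, and $h(Q)$ contains all points of $Q$ farther than $C\varepsilon$ from $\partial Q$. Outside $Q$ and $h(Q)$, respectively, both partitions contain only the class of $\partial\mathcal P$. Theorem 2 now gives $\mathcal N_n\simeq\mathcal V_n$.

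For the second claim, let $m_w$ be the gap between the two largest scores at $w$, except that $m_w=1$ on $V_{\mathcal P}$. Multiplying each $\lambda_w$ by $m_w$ and renormalizing defines a homeomorphism $H$ that preserves every simplex and fixes $\partial\mathcal P$. A simplex meeting $\Gamma$ lies in some $B_z$ with $J_z=\{i,j\}$, so $m_w=|g_i(w)-g_j(w)|$ at its vertices. There, $(g_X)_i-(g_X)_j$ has the same sign as $((\mathcal N_n)_i-(\mathcal N_n)_j)\circ H$. Remark 1 covers the other simplices. □

## 4. Recovering the Decision Boundary

### 4.1. Flips That Preserve the Topology

The first lemma gives a condition under which a flip is harmless, whatever the shape of the simplices.

**Lemma 3.** *In the situation of (D3), let $\Pi=\operatorname{conv}\{x_i\}$, and let $F_\pm:\Pi\to\mathbb{R}^q$ be affine on the simplices of $T_\pm$, with $F_\pm(x_i)=v_i$. Suppose that $\sum\nu_iv_i=0$ for some $\nu$ with $\nu_i\mu_i>0$ for all $i$. Then, there is a homeomorphism $H$ of $\Pi$, equal to the identity on $\partial\Pi$, such that $F_-(H(x))$ is a positive multiple of $F_+(x)$ for every $x$.*

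**Proof.** Let $O_\pm$ be the set of $\lambda\in[0,\infty)^{d+2}$ such that $\lambda_i=0$ for some $i$ with $\pm\mu_i>0$. The elements of $O_\pm$ with sum $1$ are the barycentric coordinates of the points of $\Pi$ with respect to $T_\pm$. Those in $O_+\cap O_-$ describe $\partial\Pi$.

If a line with direction $\nu$ meets the orthant, it does so in a segment, possibly a point, that starts in $O_+$ and ends in $O_-$. Therefore,
$$\lambda\longmapsto\lambda+\Big(\min_{\nu_i<0}\frac{\lambda_i}{|\nu_i|}\Big)\nu$$
is a positively homogeneous homeomorphism from $O_+$ onto $O_-$. It is the identity on $O_+\cap O_-$ and it preserves $\sum\lambda_iv_i$. Dividing by the sum of the coordinates gives $H$. □

**Example 1.** *In $\mathbb{R}^3$, a flip exchanges a triangle for an edge that crosses it. With two classes, Lemma 3 applies unless both ends of the edge have one label and all three vertices of the triangle have the other.*

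Now, let us flatten the boundary near a site $z$. Let $A_z(x)=G_z(z)+DG_z(z)(x-z)$. On $B_z$, the difference $G_z-A_z$ is $C\delta$-Lipschitz and bounded by $C\delta\varepsilon$. Take a smooth $\chi_z$ with values in $[0,1]$, supported in $B(z,7\varepsilon)$, equal to $1$ on $B(z,6\varepsilon)$, and with gradient at most $C/\varepsilon$. Define
$$\Phi_z(x)=x+\chi_z(x)\,L_z\big(G_z(x)-A_z(x)\big).$$
Fix $C_0$ such that every $\Phi_z-\mathrm{id}$ has Lipschitz constant less than $C_0\delta$. Then, $\Phi_z$ is a $C^1$ diffeomorphism that moves points less than $\varepsilon/2$, and
$$A_z(\Phi_z(x))=G_z(x)\qquad\text{for }x\in B(z,6\varepsilon).\tag{1}$$

The next definition describes the configurations that could produce a harmful flip during such a motion.

**Definition 5.** *A tuple $(p_0,\dots,p_{d+1})$ of distinct points of $B_z$ is twisted at $z$ if there are cospherical points $x_0,\dots,x_{d+1}$, an affine dependence $\mu$ of the $x_i$ without zero entries, and a unit vector $\theta$, such that, for all $i,j$,*
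$$|(x_i-p_i)-(x_j-p_j)|\le C_0\delta|p_i-p_j|\qquad\text{and}\qquad\mu_i\langle\theta,G_z(p_i)\rangle\ge0 .$$

Given a dense set $W$ and a site $z$, a *drawing* is a family $x=(x_w)_{w\in W}$ with $x_w=w$ for $w\notin B(z,7\varepsilon)$, and with
$$|x_w-w|<\varepsilon/2,\qquad|(x_w-w)-(x_v-v)|<C_0\delta|w-v|\quad(v\neq w).$$
Both $W$ and $\Phi_z(W)$ are drawings. When the Delaunay cells of $\{x_w\}$ are simplices, let $g_x$ be affine on each of them, with $g_x(x_w)=g(w)$. Thus, the points move but keep their scores.

**Lemma 4.** *If a dense set $W$ contains no tuple twisted at $z$, then $g_x\simeq g_{x'}$ for any two drawings in general position.*

**Proof.** In the coordinates of the movable points, the drawings form an open convex set, and general position fails only inside a proper algebraic subset. Hence, $x$ and $x'$ are joined by a finite chain of drawings in general position, each differing from the previous one in a single point. It suffices to treat one step.

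Consider the spheres through $d+1$ stationary points, which are all distinct, and the hyperplanes through $d$ stationary points. The intersection of one of these spheres with another, or with one of these hyperplanes, has codimension at least two. Move the point along a polygonal path that stays among the drawings and avoids these intersections. The path meets the spheres at finitely many times.

Except when the point lies on an empty sphere, the Delaunay cells are simplices, and their combinatorial type is locally constant by (D1). Two drawings of the same type have equivalent score functions, through the simplicial isomorphism between them.

When the point lies on an empty sphere, exactly one cell $\Pi$ is not a simplex, and it is as in (D3). By (D1), the triangulations just before and just after this time are obtained by putting $T_+$ or $T_-$ in $\Pi$. Let $w_0,\dots,w_{d+1}\in W$ be the points drawn at the vertices of $\Pi$. By Lemma 1, they lie in $B_z$. Since they are not twisted, Theorem 1, applied to the vectors $\mu_iG_z(w_i)$, provides the vector $\nu$ of Lemma 3 for $v_i=G_z(w_i)$.

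By Lemma 2, only classes in $J_z$ can be top classes on $\Pi$. They are determined by the interpolant of $G_z$, and do not change if it is multiplied by a positive number. Therefore, the homeomorphism of Lemma 3, extended by the identity, matches the class regions of the two triangulations. □

**Proposition 2.** *Let $W$ and $W'=W\cup\{p\}$ be dense. Suppose that $W'$ and all the sets $\Phi_z(W')$ are in general position, and that $W'$ contains no twisted tuple. Then, $g_W\simeq g_{W'}$.*

**Proof.** Suppose first that $\operatorname{dist}(p,\Gamma)\ge2\varepsilon$. By Lemma 1, the closed star of $p$ misses $\Gamma$. By (D2) and Remark 1, the two functions have the same regions.

Otherwise, take a site $z$ with $|p-z|<3\varepsilon$, and consider the drawings $x=\Phi_z(W)$ and $x'=\Phi_z(W')$. By Lemma 4, $g_W\simeq g_x$ and $g_{W'}\simeq g_{x'}$. The functions $g_x$ and $g_{x'}$ differ only on the closed star of $\Phi_z(p)$. By Lemma 1, each vertex $\Phi_z(w)$ of this star has $w\in B(z,6\varepsilon)$. By (1), the interpolants of $G_z$ on both triangulations equal $A_z$ throughout the star. Since the classes outside $J_z$ are not top classes there, $g_x$ and $g_{x'}$ have the same regions. □

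### 4.2. Twisted Tuples Are Rare

The following estimate is the source of the threshold.

**Proposition 3.** *If $q_z=q$, the tuples twisted at $z$ lie in a subset of $(B_z)^{d+2}$ of volume at most*
$$C\,\varepsilon^{d(d+2)}\,\delta^{\,d+3-q}\log^{d-1}(1/\delta).$$

**Proof.** Rescale by putting $\xi_i=(p_i-z)/\varepsilon$, $y_i=(x_i-z)/\varepsilon$ and $\widehat G(\xi)=G_z(z+\varepsilon\xi)/\varepsilon$. On $B(0,10)$, the map $\widehat G$ is bounded by $C$, and its derivative is within $C\delta$ of $M=DG_z(z)$. For a unit vector $\theta$, write $h=\langle\theta,\widehat G\rangle$. Since $|M^{T}\theta|\ge c$, the function $h$ has derivative at least $c/2$ in a fixed direction. Consequently,
$$\operatorname{vol}\{\xi\in B(0,10):|h(\xi)|\le t\}\le Ct.\tag{2}$$

*Step 1: normalizing the dependence.* We may reorder the tuple at the cost of a constant factor. Rescaling $\mu$, and changing the sign of $\theta$ if needed, we arrange that
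$$\mu_0=1=\max_i|\mu_i|,\qquad \mu_1=\min_i\mu_i\le-\tfrac1{d+1}.$$
Let $m=\max_{i\ge2}|\mu_i|$. Some index $i\ge2$ satisfies $\mu_i\ge-3/4$ and $|\mu_i|\ge m/(2d)$. Indeed, an index $j$ attaining $m$ will do unless $\mu_j<-3/4$. In that case, $\mu_1+\mu_j<-3/2$, so the coefficients with index other than $0,1,j$ add up to more than $1/2$, and one of them exceeds $1/(2d)$. We give the chosen index the number $2$. Let $\ell\in\{1,\frac12,\frac14,\dots\}$ satisfy $\ell/2<m\le\ell$, and put $\eta=\delta\ell$.

*Step 2: three constraints.* Since $y_0-y_1=-\sum_{i\ge2}\mu_i(y_i-y_1)$, we have $\sum_i|\mu_i||y_i-y_1|\le C\ell$. Hence, any numbers or vectors $\varphi_i$ with $|\varphi_i-\varphi_1|\le C\delta|y_i-y_1|$ satisfy $|\sum\mu_i\varphi_i|\le C\eta$. By Definition 5, this applies to each of
$$\varphi_i=\xi_i-y_i,\qquad\varphi_i=|\xi_i-\xi_1|^2-|y_i-y_1|^2,\qquad\varphi_i=\widehat G(\xi_i)-My_i .$$
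We know that $\sum\mu_iy_i=0$. Also, $\sum\mu_i|y_i-y_1|^2=0$, because $|y-y_1|^2$ agrees with an affine function on the sphere through the $y_i$. Finally, all terms of $\sum\mu_ih(\xi_i)$ are nonnegative. Writing $a_i=\xi_i-\xi_1$, we obtain
$$\Big|a_0+\sum_{i\ge2}\mu_ia_i\Big|\le C\eta,\tag{3}$$
$$\bigg|\,\Big|\sum_{i\ge2}\mu_ia_i\Big|^2+\sum_{i\ge2}\mu_i|a_i|^2\bigg|\le C\eta,\tag{4}$$
$$|h(\xi_1)|\le C\eta,\qquad|\mu_i|\,|h(\xi_i)|\le C\eta\quad(i\ge2),\tag{5}$$
where (3) was used to eliminate $a_0$ from (4).

Round $\mu_2,\dots,\mu_{d+1}$ to multiples of $\eta$, and round $\theta$ to a point of an $\eta$-net of the unit sphere with at most $C\eta^{1-q}$ elements. Then, (3)–(5) still hold with a larger $C$. Moreover, $|\mu_2|\ge c\ell$ and $1+\mu_2\ge c$.

*Step 3: the volume for fixed parameters.* Fix $\ell$ and the rounded $\mu_i$ and $\theta$. Given the other points, (3) confines $\xi_0$ to a set of volume $C\eta^d$.

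Next, fix $\xi_1,\xi_3,\dots,\xi_{d+1}$. The quadratic term of (4) in $a_2$ is $\mu_2(1+\mu_2)|a_2|^2$. Hence, $\big||\xi_2-b|^2-t\big|\le C\delta$ for some point $b$ and number $t$ independent of $\xi_2$. On every two-dimensional plane, this condition defines a set of area at most $C\delta$, namely an annulus, a disc or the empty set. By (5), $|h(\xi_2)|\le C\delta$, so $\xi_2$ also lies in a flat slab of width $C\delta$. Since $d\ge3$, we can slice this slab by two-dimensional planes parallel to it. Thus, $\xi_2$ is confined to a subset of $B(0,10)$ of volume $C\delta^2$.

By (2) and (5), $\xi_1$ is confined to volume $C\eta$, and each $\xi_i$ with $i\ge3$ to volume $C\min\{1,\eta/|\mu_i|\}$.

*Step 4: summation.* There are at most $C/\delta$ values of $\mu_2$. For each of the $d-1$ indices $i\ge3$, the sum of $\min\{1,\eta/|\mu_i|\}$ over the values of $\mu_i$ is at most $C\log(1/\delta)$. The total volume for a given $\ell$ is therefore at most
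$$C\,\eta^d\cdot\delta^2\cdot\eta\cdot\delta^{-1}\cdot\eta^{1-q}\log^{d-1}(1/\delta)=C\,\ell^{\,d+2-q}\,\delta^{\,d+3-q}\log^{d-1}(1/\delta).$$
The sum over $\ell$ converges because $q\le d$. Undoing the rescaling finishes the proof. □

### 4.3. The Recovery Theorems

We still need one sample that is known to give the right topology. It is used only in the proof. Its construction follows a familiar way of avoiding flat simplices [5,16].

Visit the cubes in a fixed order, independently of $X$. In each cube, choose a point uniformly among those at distance at least $\kappa\varepsilon$ from the affine hull of every nonempty set of at most $d$ earlier points lying within $2\varepsilon$ of the cube. The number of such sets is bounded in terms of $d$. Hence, for a small constant $\kappa$, at least half of the cube is always available. Let $Y$ be the dense set formed by the chosen points and $V_{\mathcal P}$.

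**Lemma 5.** *Almost surely, $g_Y\simeq g$.*

**Proof.** Cover $\Gamma$ by finitely many balls $U_1,\dots,U_m$, independent of $n$, centered on $\Gamma$ and with closures in $\operatorname{int}\mathcal P$. Let $J_a$ be the set of top classes at the center of $U_a$. Let $A_a$ be the affine approximation of $G_{J_a}$ at that center, and let $L_a$ be a right inverse of its linear part. We take the balls so small that, on $\overline{U_a}$, the other classes score strictly less than those of $J_a$, and $L_a(G_{J_a}-A_a)$ is $\frac14$-Lipschitz. Choose smooth $\chi_a\ge0$, compactly supported in $U_a$, whose sum is at most $1$ and equals $1$ on a neighborhood $N$ of $\Gamma$.

A $d$-simplex of $\mathscr{D}(Y)$ meeting some $\overline{U_a}$ has diameter less than $2\varepsilon$ and, by construction, volume at least $(\kappa\varepsilon)^d/d!$. The inverse of its edge matrix thus has norm at most $C/\varepsilon$. By Taylor's formula, $e=g_Y-g$ is $C\delta$-Lipschitz and bounded by $C\delta\varepsilon$ on each $\overline{U_a}$.

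Put $g^{(a)}=g+(\chi_1+\dots+\chi_a)e$, with $g^{(0)}=g$. Fix $a$. For $b\in\{a-1,a\}$, let $G^{(b)}$ be the map $G_{J_a}$ formed from $g^{(b)}$. Then, $L_a(G^{(b)}-A_a)$ is $\frac12$-Lipschitz on $\overline{U_a}$. Extend it to $\mathbb{R}^d$ by the nearest-point projection onto $\overline{U_a}$ and add the identity. This gives a homeomorphism $\Psi_b$ of $\mathbb{R}^d$ with $A_a\circ\Psi_b=G^{(b)}$ on $U_a$.

The two homeomorphisms agree outside $U_a$. Hence, $H=\Psi_a^{-1}\circ\Psi_{a-1}$ is the identity there, and $G^{(a)}\circ H=G^{(a-1)}$ on $U_a$. This proves $g^{(a-1)}\simeq g^{(a)}$, and so $g\simeq g^{(m)}$.

Finally, $g^{(m)}=g_Y$ on $N$. Outside $N$, Remark 1 shows that $g$, $g_Y$ and their convex combination $g^{(m)}$ have the same unique top class. □

We can now prove the main result.

**Theorem 3.** *Let $d\ge3$, let $g$ be $\alpha$-regular with $\alpha>\frac{d-1}{d+2}$, and let $\gamma=\frac{(d+2)\alpha-(d-1)}d$. With probability at least $1-Cn^{-\gamma}(\log n)^{2d+2}$,*
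$$g_X\simeq g .$$
*If no three classes meet, then, on the same event, $\mathcal N_n\simeq g$ and $\mathcal V_n\simeq g$.*

**Proof.** Given the earlier choices, each random point of $Y$ has density at most $C\varepsilon^{-d}\le Cn$ on its cube. By successive conditioning, for any measurable set $\mathcal T$ of $(d+2)$-tuples, the expected number of tuples of distinct random points of $X\cup Y$ in $\mathcal T$ is at most $Cn^{d+2}\operatorname{vol}\mathcal T$. By Lemma 2 and Proposition 3, the probability that $X\cup Y$ contains a twisted tuple is at most
$$C(n\varepsilon^d)^{d+2}\log^{d-1}(1/\delta)\sum_{q=1}^d\varepsilon^{q-d}\delta^{d+3-q}\le C(\log n)^{2d+1}\varepsilon^{1-d}\delta^{d+2},$$
where we used $\varepsilon\le\delta$. Since $\varepsilon^{1-d}\delta^{d+2}=\varepsilon^{d\gamma}$ and $\gamma\le1$, this is at most $Cn^{-\gamma}(\log n)^{2d+2}$.

The random points of $X\cup Y$ have a joint density, and the $\Phi_z$ are finitely many deterministic diffeomorphisms fixing $V_{\mathcal P}$. Hence, almost surely, $X\cup Y$ and all the $\Phi_z(X\cup Y)$ are in general position.

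Suppose that $X$ is dense and that $X\cup Y$ has no twisted tuple. Insert the points of $Y\setminus X$ one by one, and then delete those of $X\setminus Y$ one by one. All intermediate sets are dense, so Proposition 2 and Lemma 5 give
$$g_X\simeq g_{X\cup Y}\simeq g_Y\simeq g .$$
The last statement follows from Proposition 1. □

Correct topology can be combined with robustness to attacks of a prescribed size.

**Corollary 1.** *Under the hypotheses of Theorem 3, read class $k$ as "unknown", and suppose that the other regions of $g$ are at mutual distance greater than $r>0$. With the same probability, $\mathcal N_n\simeq g$, and no perturbation of size $r$ changes a prediction in $[\![1,k-1]\!]$ into a different one in $[\![1,k-1]\!]$.*

**Proof.** No three classes meet, so Theorem 3 applies to $\mathcal N_n$. A point of $C_j(\mathcal N_n)$ lies in a simplex with a vertex labelled $j$. By Lemma 1 and Remark 1, it is within $2\varepsilon$ of $C_j(g)$, and $\varepsilon\to0$. □

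The method also controls a continuum of classifiers with a single sample. For a real function $f$, let $f_X$ be its interpolant on $\mathscr{D}(X)$.

**Theorem 4.** *Let $f:\mathcal P\to\mathbb{R}$ be of class $C^{1,\alpha}$ with $\frac d{d+1}<\alpha\le1$, and let $\gamma'=\frac{(d+1)\alpha-d}{d}$. Let $I$ be a compact interval of regular values, disjoint from $f(\partial\mathcal P)$. With probability at least $1-Cn^{-\gamma'}(\log n)^{2d+2}$,*
$$(f_X,s)\simeq(f,s)\qquad\text{for all }s\in I .$$
*On this event, the sublevel-set persistent homology of $f_X$, over any field, has no birth or death in the interior of $I$.*

**Proof.** Take a maximal $\varepsilon$-separated subset of $f^{-1}(I)$, which has at most $C\varepsilon^{-d}$ points. For the score function $(f,s)$, use as sites those of its points $z$ with $|f(z)-s|\le\Lambda\varepsilon$, and put $G_z=f-s$. Every point of $f^{-1}(s)$ is within $\varepsilon$ of such a site, and the first part of Lemma 2 holds uniformly in $s$. This is all that Section 4.1 uses. The maps $\Phi_z$ do not depend on $s$. Lemma 5 also holds for all $s$ at once, by taking balls $U_a$ that cover $f^{-1}(I)$ and a neighborhood $N$ of this set.

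In Proposition 3, treat $s$ as one more parameter and round it to a multiple of $\eta\varepsilon$. This preserves (5) and multiplies the number of cases by $C/\eta$. Thus, the tuples twisted at $z$ for some $s$ lie in a set of volume at most $C\varepsilon^{d(d+2)}\delta^{d+1}\log^{d-1}(1/\delta)$. Since $\varepsilon^{-d}\delta^{d+1}=\varepsilon^{d\gamma'}$, the first claim follows as in Theorem 3.

Now, take $a<\min I$ and $b>\max I$ such that $[a,b]$ satisfies the same hypotheses as $I$. For $s<s'$ in $I$, Remark 1 gives
$$\{f\le a\}\subseteq\{f_X\le s\}\subseteq\{f_X\le s'\}\subseteq\{f\le b\}.$$
The composite inclusion is a homotopy equivalence, because $[a,b]$ contains no critical value. All four spaces have the same finite Betti numbers. Hence, each inclusion induces an isomorphism in homology. □

## 5. Sharpness of the Thresholds

Our lower bounds come from local configurations that force a topological error. The next lemma counts them.

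**Lemma 6.** *Fix $m\ge1$. Let $B_1,\dots,B_N\subset\mathcal P$ be disjoint balls of volume at most $C/n$, and let $\mathcal T_i\subset(B_i)^m$ have volume at least $c\omega n^{-m}$. Let $Z$ count the indices $i$ for which $X\cap B_i$ consists exactly of the $m$ points of a tuple in $\mathcal T_i$. Then, $\Pr(Z\ge1)\ge c\min\{1,N\omega\}$. If $N\omega\to\infty$, then $\Pr(Z\ge cN\omega)\to1$.*

**Proof.** Let $b_i\le C/n$ be the probability of $B_i$, and let $a_i$ be the probability that $m$ sample points form, in some order, a tuple in $\mathcal T_i$. The $i$-th event has probability $P_i=\binom nm a_i(1-b_i)^{n-m}\ge c\omega$. Two distinct events occur together with probability
$$\binom nm\binom{n-m}m a_ia_j(1-b_i-b_j)^{n-2m}\le(1+C/n)P_iP_j .$$
Thus, $\mathbb EZ^2\le\mathbb EZ+(1+C/n)(\mathbb EZ)^2$. The two claims follow from the Cauchy–Schwarz and Chebyshev inequalities. □

The configuration below is a sliver whose two colors are stacked in the wrong order. Nearly cocircular points are a known source of counterexamples for Delaunay complexes [17]; here, we also need their probability. We write $\beta_1$ for the first Betti number.

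**Theorem 5.** *Let $d\ge3$ and $0<\alpha\le1$, and define $\gamma$ and $\gamma'$ by the formulas above. There is an $\alpha$-regular score function $g=(f,0)$, of class $C^\infty$ if $\alpha=1$, such that $C_1(g)$ is a topological ball and:*

1. *$\beta_1(C_1(\mathcal N_n))\ge1$ with probability at least $c\min\{1,n^{-\gamma}\}$.*
2. *If $\gamma<0$, then $\beta_1(C_1(\mathcal N_n))\ge cn^{|\gamma|}$ with probability tending to one.*
3. *For a small interval $I$ around $0$, with probability at least $c\min\{1,n^{-\gamma'}\}$, there is $s\in I$ with $(f_X,s)\not\simeq(f,s)$.*

*The first two statements also hold for $g_X$ and $\mathcal V_n$.*

**Proof.** *Step 1: the boundary.* If $\alpha=1$, put $w(t)=t^2$ and $b=2$. Otherwise, take an even integer $b$ with $\frac{\pi^2}2\sum_{i\ge1}b^{-i(1-\alpha)}\le1$, and put
$$w(t)=\sum_{j\ge0}b^{-j(1+\alpha)}\big(\cos(\pi b^jt)-1\big).$$
Its derivative is a Weierstrass function, which is $\alpha$-Hölder [21]. If $\rho=b^{-m}$ and $t$ is an odd multiple of $\rho$, then
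$$\tfrac12\big(w(t+\rho)+w(t-\rho)\big)-w(t)\ge\rho^{1+\alpha}.\tag{6}$$
This is clear for $\alpha=1$. For $\alpha<1$, the terms $j>m$ contribute $0$, the term $j=m$ contributes $2\rho^{1+\alpha}$, and the term $j=m-i$ contributes at most $\frac{\pi^2}2b^{-i(1-\alpha)}\rho^{1+\alpha}$ in absolute value.

Assume that $0\in\operatorname{int}\mathcal P$. Take a smooth $f_0$ with regular value $0$, such that $\{f_0\ge0\}$ is a convex body in $\operatorname{int}\mathcal P$ and $f_0(x)=-x_d$ near the origin. Let $\chi$ be a smooth cutoff, supported in $\operatorname{int}\mathcal P$ and equal to $1$ near the origin. Put $u=aw$ and
$$f(x)=f_0\big(x-\chi(x)u(x_1)e_d\big).$$
For a small constant $a\in(0,1)$, the inner map is a $C^{1,\alpha}$ diffeomorphism. Hence, $g$ is $\alpha$-regular and $\{f\ge s\}$ is a ball for all small $|s|$. Near the origin, $f(x)=u(x_1)-x_d$ and $|u'|\le1$. We call a point *red* if $f>0$ and *blue* if $f<0$.

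*Step 2: local coordinates.* Choose $\rho=b^{-m}$ with $n^{-1/d}\le\rho<bn^{-1/d}$. In the rest of this proof, $\delta$ denotes $\rho^\alpha$. Near the origin, choose $N\ge c\rho^{1-d}$ points $o\in\Gamma$ whose first coordinates are odd multiples of $\rho$ and whose projections to $\mathbb{R}^{d-1}$ are $20\rho$-separated. For each of them, put $v=u'(o_1)$, $\lambda=\sqrt{1+v^2}$, and consider the similarity
$$S(\xi)=o+\rho\,(\xi_1-v\xi_d,\ \lambda\xi_2,\dots,\lambda\xi_{d-1},\ v\xi_1+\xi_d).$$
Taylor's formula gives
$$\frac{f(S\xi)}{\rho\lambda^2}=-\xi_d+\delta E(\xi),$$
where $E$ is $C$-Lipschitz on $B(0,4)$ and vanishes when $\xi_1=\xi_d=0$. By (6), $\frac12(E(e_1)+E(-e_1))\ge a/2$.

*Step 3: the sliver.* In $\mathbb{R}^{d-1}$, let $\zeta_0^*=e_1$ and $\zeta_1^*=-e_1$. Let $\zeta_2^*,\dots,\zeta_d^*$ be the vertices of a regular simplex inscribed in the unit sphere of $e_1^\perp$. Fix a small constant $r>0$ and take $\zeta_i\in B(\zeta_i^*,r)$. These points have a unique affine dependence $\mu$ with $\mu_0+\mu_1=1$. It depends smoothly on them and is close to $(\frac12,\frac12,-\frac1{d-1},\dots,-\frac1{d-1})$. We require that
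$$\Big|\sum\mu_i|\zeta_i|^2\Big|\le r\delta.\tag{7}$$
The sum is a Lipschitz function of the $\zeta_i$ that vanishes when $\zeta_0$ lies on the sphere through $\zeta_1,\dots,\zeta_d$. Hence, (7) holds on a set of volume at least $c\delta$.

Put $\xi^i=(\zeta_i,h_i)$ with $h_i=\delta(E(\zeta_i,0)+\tau_i)$, where $\tau_i\in(-\frac a8,-\frac a{16})$ for $i=0,1$, and $\tau_i\in(\frac a{16},\frac a8)$ for $i\ge2$. Take two more points $\xi^\pm\in B(\pm2e_d,r)$. These configurations of $d+3$ points form a set of volume at least $c\delta^{d+2}$.

Since $-h_i+\delta E(\xi^i)=-\delta\tau_i+O(\delta^2)$, the points $\xi^0,\xi^1,\xi^-$ are red under $S$, and the others are blue. For small $r$, we have $\sum\mu_iE(\zeta_i,0)\ge3a/8$, while $\sum\mu_i\tau_i\ge-a/4$. Therefore,
$$\sum\mu_ih_i\ge a\delta/8 .\tag{8}$$
In particular, $\sigma=\{\xi^0,\dots,\xi^d\}$ is a nondegenerate simplex. The height of $\xi^i$ above the hyperplane through its other vertices is $(\sum_j\mu_jh_j)/\mu_i$. This is positive for $i=0,1$ and negative for $i\ge2$.

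*Step 4: the Delaunay simplices.* The last coordinate $y_d$ of the circumcenter of $\sigma$ satisfies
$$2y_d\sum\mu_ih_i=\sum\mu_i\big(|\zeta_i|^2+h_i^2\big).$$
By (7) and (8), $|y_d|\le Cr$, with $C$ independent of $r$. As the circumcenter is equidistant from $\xi^1,\dots,\xi^d$, its other coordinates are also $O(r)$. Thus, the circumsphere of $\sigma$ is close to the unit sphere, and both $\xi^\pm$ are outside it.

Let $\sigma_i$ be obtained from $\sigma$ by replacing $\xi^i$ with $\xi^+$ if $i\ge2$, and with $\xi^-$ if $i\le1$. Its circumsphere is close to the sphere with center $\pm\frac34e_d$ and radius $\frac54$, so the other point $\xi^\mp$ is outside it. By Step 3, $\sigma$ and $\sigma_i$ lie on opposite sides of their common facet. By the symmetry in (D1), $\xi^i$ is outside it as well. All these spheres lie in $B(0,3)$. Hence, if $X\cap S(B(0,3))$ is exactly the image of such a configuration, then the images of $\sigma,\sigma_0,\dots,\sigma_d$ belong to $\mathscr{D}(X)$.

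*Step 5: the handle.* In that case, the link of the edge $\xi^0\xi^1$ contains the boundary of $\{\xi^2,\dots,\xi^d,\xi^+\}$. This is a $(d-2)$-sphere, so it is the whole link, and all its vertices are blue. Thus, in the subcomplex $K_1$ spanned by the red vertices, the edge $\xi^0\xi^1$ lies in no triangle, and its indicator is a cocycle. The edges $\xi^0\xi^-$ and $\xi^1\xi^-$ are also in $K_1$, and they complete a cycle on which this cocycle is nonzero.

Configurations in different balls have disjoint vertices, so $Z$ of them give $\beta_1(K_1)\ge Z$. The region $C_1(\mathcal N_n)$ deformation retracts onto $|K_1|$ by shrinking the blue barycentric coordinates. Apply Lemma 6 to the balls $S(B(0,4))$ with $\omega=\delta^{d+2}$. Since $N\omega\ge cn^{-\gamma}$, the first two statements follow. They transfer to $g_X$ and $\mathcal V_n$ by Proposition 1, because $X$ fails to be dense with probability at most $n^{-2}$.

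*Step 6: other levels.* Translating a configuration by $-se_d$ gives one with the same properties for $f-s$, and then $\{f_X\ge s\}$ is not a ball. Since $0<f(S\xi^0)<\rho\delta$, the translates of our set of configurations by distinct multiples of $\rho\delta e_d$ are disjoint. The first $\lfloor1/\delta\rfloor$ of them, together with their empty spheres, fit in $S(B(0,4))$. This raises $\omega$ to $\delta^{d+1}$. Stacking vertical translates of these balls at spacing $20\rho$ raises $N$ to $c\rho^{-d}$, with all levels in $I$. Now, $N\omega\ge cn^{-\gamma'}$, and Lemma 6 gives the third statement. □

Finally, the restriction on one-hot labels in Theorem 3 is necessary, however smooth the scores are.

**Proposition 4.** *If three classes of an $\alpha$-regular $g$ meet, then, with probability tending to one, some region of $\mathcal N_n$ has at least $cn^{(d-2)/d}$ components. In particular, $\mathcal N_n\not\simeq g$ and $\mathcal V_n\not\simeq g$ with probability tending to one.*

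**Proof.** By regularity, there is a point $o$ with exactly three top classes, say $1,2,3$. Near $o$, such points form a manifold of dimension $d-2$. Let $M$ be the derivative of $(g_1-g_2,g_1-g_3)$ at $o$. To first order, class $1$ is the wedge $\{M\xi\ge0\}$.

Take $\xi^0$ with $M\xi^0=(1,1)$. A line through $\xi^0$ whose direction is mapped to $(1,-1)$ leaves the wedge at both ends. Hence, $\xi^0$ is interior to a simplex whose $d+1$ vertices lie outside the wedge. Its Voronoi cell among these points is bounded. Therefore, for some $R$, adding points outside $B(0,R)$ gives it no new Delaunay neighbors. These properties persist under small perturbations of the $d+2$ points and of $M$.

Scale this configuration by $n^{-1/d}$ and place it at $N\ge cn^{(d-2)/d}$ well-separated triple points near $o$. Lemma 6, with $\omega=1$, yields at least $cN$ vertices labelled $1$ without a neighbor of that label. The open star of each contains a separate component of $C_1(\mathcal N_n)$. On the other hand, $C_1(g)$ is compact and locally connected, so it has finitely many components. Proposition 1 gives the claim for $\mathcal V_n$. □

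**Example 2.** *In $\mathbb{R}^3$, the threshold is $\alpha=2/5$. Take a smooth knotted solid torus, and label $n$ random points as inside or outside. The one-hot network and the nearest-neighbor rule both return a solid torus of the same knot type, except with probability $O(n^{-1}\log^8n)$.*

## 6. Conclusions and Future Work

A simplicial-map neural network built from a random sample recovers the true classes up to ambient isotopy, without training, scale parameters or removal of slivers. This is guaranteed exactly when the smoothness exponent exceeds $\frac{d-1}{d+2}$. One-hot labels carry enough information unless three classes meet, and soft labels repair that failure.

Our results concern noiseless labels in a fixed dimension, and we have not tracked how the constants grow with $d$. The upper and lower bounds on the probability of failure differ by a power of $\log n$. Other natural questions are the threshold in the plane, where Step 3 of Proposition 3 does not apply, and the case of data supported on a submanifold.

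## References

1. Szegedy, C.; Zaremba, W.; Sutskever, I.; Bruna, J.; Erhan, D.; Goodfellow, I.; Fergus, R. Intriguing properties of neural networks. *arXiv* **2013**, arXiv:1312.6199.
2. Paluzo-Hidalgo, E.; Gonzalez-Diaz, R.; Gutiérrez-Naranjo, M.A.; Heras, J. Simplicial-Map Neural Networks Robust to Adversarial Examples. *Mathematics* **2021**, *9*, 169.
3. Paluzo-Hidalgo, E.; Gutiérrez-Naranjo, M.A.; Gonzalez-Diaz, R. Trainable and Explainable Simplicial Map Neural Networks. *arXiv* **2023**, arXiv:2306.00010.
4. Boissonnat, J.-D.; Wintraecken, M. The Topological Correctness of PL Approximations of Isomanifolds. *Found. Comput. Math.* **2022**, *22*, 967–1012.
5. Whitney, H. *Geometric Integration Theory*; Princeton University Press: Princeton, NJ, USA, 1957.
6. Stelldinger, P.; Köthe, U. Towards a general sampling theory for shape preservation. *Image Vis. Comput.* **2005**, *23*, 237–248.
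7. Stelldinger, P.; Latecki, L.J.; Siqueira, M. Topological Equivalence between a 3D Object and the Reconstruction of Its Digital Image. *IEEE Trans. Pattern Anal. Mach. Intell.* **2007**, *29*, 126–140.
8. Stelldinger, P.; Strand, R. Topology Preserving Digitization with FCC and BCC Grids. In Proceedings of the International Workshop on Combinatorial Image Analysis, 2006.
9. Ramamurthy, K.N.; Varshney, K.R.; Mody, K. Topological Data Analysis of Decision Boundaries with Application to Model Selection. *arXiv* **2018**, arXiv:1805.09949.
10. Attali, D.; Clémot, M.; Dornelas, B.B.; Lieutier, A. When alpha-complexes collapse onto codimension-1 submanifolds. *arXiv* **2024**, arXiv:2411.10388.
11. Shewchuk, J.R. Better Sampling Bounds for Restricted Delaunay Triangulations and a Star-Shaped Property for Restricted Voronoi Cells. *arXiv* **2026**, arXiv:2603.19826.
12. Thäle, C.; Yukich, J.E. Asymptotic theory for statistics of the Poisson–Voronoi approximation. *Bernoulli* **2016**, *22*, 2372–2400.
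13. Lachièze-Rey, R.; Vega, S. Boundary density and Voronoi set estimation for irregular sets. *arXiv* **2015**, arXiv:1501.04724.
14. Belkin, M.; Hsu, D.; Mitra, P. Overfitting or perfect fitting? Risk bounds for classification and regression rules that interpolate. *arXiv* **2018**, arXiv:1806.05161.
15. Edelsbrunner, H.; Shah, N.R. Incremental topological flipping works for regular triangulations. *Algorithmica* **1996**, *15*, 223–241.
16. Li, X.-Y.; Teng, S.-H. Generating well-shaped Delaunay meshes in 3D. In Proceedings of the ACM-SIAM Symposium on Discrete Algorithms, 2001; pp. 28–37.
17. Boissonnat, J.-D.; Dyer, R.; Ghosh, A.; Martynchuk, N. An obstruction to Delaunay triangulations in Riemannian manifolds. *arXiv* **2016**, arXiv:1612.02905.
18. De Loera, J.A.; Rambau, J.; Santos, F. *Triangulations: Structures for Algorithms and Applications*; Springer: Berlin, Germany, 2010.
19. Stiemke, E. Über positive Lösungen homogener linearer Gleichungen. *Math. Ann.* **1915**, *76*, 340–342.
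20. Rourke, C.P.; Sanderson, B.J. *Introduction to Piecewise-Linear Topology*; Springer: Berlin, Germany, 1972.
21. Hardy, G.H. Weierstrass's non-differentiable function. *Trans. Am. Math. Soc.* **1916**, *17*, 301–325.
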